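# Nash Equilibrium and Least Area on the Square Grid

Claude

*Autonomous unpublished manuscript*

In one dimension the value of the optimal stopping game for Brownian motion is the shortest path between the obstacles. We show how far this principle extends to the $n\times n$ grid, with zero boundary values, when any absorbed Markov chain may drive the game. For every chain there are obstacles for which the value exceeds the least area by a factor $(\log n)^{1-o(1)}$, while the Cauchy walk never loses more than $O(\log^2 n)$. If area is replaced by the $\ell^p$ norm of the gradient, the best possible factor is $(\log n)^{2/p-1+o(1)}$ for $1<p<2$, attained by the $p$-stable walk, and $n^{1-2/p+o(1)}$ for $p>2$, attained by simple random walk.

*Mathematics Subject Classification 2020.* Primary 60G40, 91A15. Secondary 31C20, 49Q05, 60J10.

*Key words and phrases:* optimal stopping game, shortest path between obstacles, least area, stable walk, Cantor set, commute time.

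## 1. Introduction

The aim of this paper is to measure how much of the identification of a *Nash equilibrium* with a *shortest path* survives in two dimensions. Peskir [13] derived this identification from a duality principle for the Legendre transform. If $G\le H$ are continuous on $[0,1]$ and agree at the end points, then the value $V$ of the stopping game for absorbed Brownian motion has the shortest graph between them. Higher dimensions and processes with jumps are both mentioned in [13] as directions for extension.

The shortest path minimises every convex functional of the slope (see [9] and the references therein). Thus a single process, chosen before the obstacles are known, gives

$$\|\nabla V\|_p\le\kappa\,\|\nabla F\|_p\quad\text{whenever}\quad G\le F\le H \tag{1.1}$$

with $\kappa=1$ for every $p\in[1,\infty]$. In the plane, $p=1$ corresponds to least area and $p=\infty$ to least slope. Harmonic functions do not minimise area, so one cannot expect Brownian motion to do this work. That leaves open whether another process does, exactly or within a constant.

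We study this question on the $n\times n$ grid with zero boundary values. The chain may have arbitrary jumps, it need not be reversible or homogeneous, and it may depend on $n$ and $p$. Writing $\kappa_p^*(n)$ for the infimum of the constants in (1.1) over all absorbed chains, we prove that

$$\kappa_p^*(n)=\begin{cases}(\log n)^{2/p-1+o(1)}&\text{if }1<p<2\\ 1&\text{if }p=2\\ n^{1-2/p+o(1)}&\text{if }2<p\le\infty\end{cases} \tag{1.2}$$

and that

$$(\log n)^{1-o(1)}\le\kappa_1^*(n)\le C\log^2 n . \tag{1.3}$$

A bounded constant is therefore possible only for $p=2$. For $p<2$ the principle survives up to logarithms if the process is *stable of index $p$*, whereas simple random walk loses a power of $n$. For $p>2$ no chain improves on the exponent of simple random walk. We do not close the gap in (1.3).

The case $p=2$ is the known variational description of the value for symmetric processes (see Zabczyk [15]). Sexton [14] developed the method of [13] for one-dimensional diffusions, and Aspirot, Mordecki and Sosa [2] treat games for Lévy processes on the line. Kirisits, Setterqvist and Scherzer [9] extend the minimality of the taut string to graphs, but their constraint is placed on flows along edges rather than on a function between obstacles. Jerison and Kenig [8] give $L^p$ gradient bounds for the Laplacian in Lipschitz domains, whereas (1.1) must hold for arbitrary stopping sets. We know of no earlier lower bound in (1.1) that diverges for all chains, and of no earlier polylogarithmic upper bound in the plane for $p\ne2$.

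Section 2 gives the definitions and the precise statement. Section 3 proves the upper bounds for $p<2$. Sections 4 and 5 prove the lower bounds for $p<2$ and $p>2$ respectively, and Section 6 returns to area. Borrowed techniques are credited where they are used.

## 2. Approximation ratio

1\. Let $E=\{1,\dots,n\}^2$. By a *chain* we mean a Markov chain $X$ on $E$ with substochastic transition matrix $P$ that almost surely reaches a cemetery $\partial$. Functions on $E$ are set to zero at $\partial$ and on $\mathbb Z^2\setminus E$. For $G\le H$ on $E$ the game has the value

$$V(x)=\sup_\tau\inf_\sigma\mathsf E_x\big[G(X_\tau)I(\tau\le\sigma)+H(X_\sigma)I(\sigma<\tau)\big].$$

It has a Nash equilibrium, and $V$ is the unique solution of $V=\min(H,\max(G,PV))$ (see [6]). We use two consequences of this equation. Firstly,

$$(F-V)(V-PV)\ge0\ \text{ on }E\quad\text{whenever }G\le F\le H. \tag{2.1}$$

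Secondly, if $G=1_A$ and $H=1_{E\setminus B}$ with $A,B$ disjoint, then $V(x)=\mathsf P_x(\tau_A<\tau_B)$, where $\tau_A$ is the first entry time into $A$.

2\. Let $\|\nabla u\|_{p,U}$ be the $\ell^p$ norm of the increments of $u$ along the lattice edges with both ends in $U$. We omit $U$ when all edges are included. Let $\kappa_p(X)\ge1$ be the least $\kappa$ such that (1.1) holds for all $G\le F\le H$ on $E$. Throughout, $n$ is sufficiently large, and all constants (including those in $\lesssim$ and $\asymp$) depend only on $p$.

Write $-\Delta=\nabla^*\nabla$ for the lattice Laplacian. For $1\le p<2$ the operator $\mathcal A=(-\Delta)^{p/2}$ has the form

$$\mathcal Au(x)=\sum_{y\ne x}J(x-y)\,(u(x)-u(y)),\qquad J(z)\asymp|z|^{-2-p}.$$

The *$p$-stable walk* has step distribution proportional to $J$ and is killed on leaving $E$. For $p=1$ it is the *Cauchy walk*. Simple random walk is also killed on leaving $E$.

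**Theorem 2.1.** (i) *If $1\le p<2$, then every chain satisfies*

$$\kappa_p(X)\gtrsim(\log n)^{2/p-1}(\log\log n)^{-4}. \tag{2.2}$$

*The $p$-stable walk satisfies $\kappa_p\lesssim(\log n)^{2/p-1}$ if $1<p<2$, and $\kappa_1\lesssim\log^2n$ if $p=1$.*

(ii) *If $2<p\le\infty$, then every chain satisfies*

$$\kappa_p(X)\ge n^{1-2/p}\exp\big(-C\sqrt{\log n\,\log\log n}\,\big). \tag{2.3}$$

*Simple random walk satisfies $\kappa_p\lesssim n^{1-2/p}$ for these $p$, and $\kappa_2=1$.*

The last sentence is immediate. For simple random walk (2.1) gives $\langle\nabla(F-V),\nabla V\rangle\ge0$. Hence for $p\ge2$

$$\|\nabla V\|_p\le\|\nabla V\|_2\le\|\nabla F\|_2\lesssim n^{1-2/p}\|\nabla F\|_p .$$

3\. Put $Q(x,r)=\{y:|y-x|_\infty\le r\}$, and let $u_U$ be the mean of $u$ on $U$. For $1\le p<2$ put $s=2-p$. We use the Sobolev inequalities

$$\|u-u_Q\|_{2p/s,Q}\lesssim\|\nabla u\|_{p,Q},\qquad\|u\|_{2p/s}\lesssim\|\nabla u\|_p \tag{2.4}$$

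for lattice squares $Q$ and for finitely supported $u$ respectively. By Hölder's inequality, if $U,U'\subseteq Q$ have at least $r^2$ points each, then

$$|u_U-u_{U'}|\lesssim r^{-s/p}\|\nabla u\|_{p,Q}. \tag{2.5}$$

## 3. Stable walks

In this section we prove the upper bounds in Theorem 2.1(i).

1\. Fix $G\le F\le H$ with $\|\nabla F\|_p=1$. (If $F=0$ then $V=0$.) Put $N=\log n$, $w=F-V$ and $\nu=\mathcal AV$. Then $w\nu\ge0$ on $\mathbb Z^2$ by (2.1).

For a pair $x,x'$ write $\delta u=u(x)-u(x')$. Sums without indices run over unordered pairs, so that $\langle u,\mathcal Av\rangle=\sum J\,\delta u\,\delta v$.

Let $q_r$ be the kernel of $e^{r^2\Delta}$, and put $b_r(z)=r^{-2}(1+|z|/r)^{-5}$. For $r\ge1$ we have the standard bounds

$$|\nabla^kq_r|\lesssim r^{-k}b_r\quad(k=0,1,2),\qquad|\mathcal Aq_r(z)|\lesssim(r+|z|)^{-2-p}. \tag{3.1}$$

The first follows by integration by parts in the Fourier integral. The second follows from the first by using second differences for jumps shorter than $(r+|z|)/2$.

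Put $v_r=r^pq_r*\nu$. The spectral theorem gives

$$\nabla V=c\int_0^\infty\nabla e^{r^2\Delta}v_r\,\frac{dr}r, \tag{3.2}$$

and (3.1) gives

$$\|v_r\|_p\lesssim\|V\|_p\le n\|\nabla V\|_p\qquad(r\ge1). \tag{3.3}$$

2\. *The case $p=1$.* We use the sign argument of Brezis and Strauss [3]. Let $\sigma=\operatorname{sgn}w$ where $w\ne0$, and $\sigma=\operatorname{sgn}\nu$ elsewhere. Then $\sigma\nu=|\nu|$ and $\delta\sigma\,\delta w\ge0$. Hence

$$\|\nu\|_1=\langle\sigma,\mathcal AF\rangle-\langle\sigma,\mathcal Aw\rangle\le\|\mathcal AF\|_1\lesssim\sum_{z\ne0}|z|^{-3}\min(|z|,n)\lesssim N.$$

The operator $\nabla e^{r^2\Delta}$ has norm $\lesssim\min(1,1/r)$ on $\ell^1$, and $\|v_r\|_1\le r\|\nu\|_1$. By (3.3), the range $r>C_0n$ contributes at most $\frac12\|\nabla V\|_1$ to the norm of (3.2) when $C_0$ is large. Therefore $\|\nabla V\|_1\lesssim N\|\nu\|_1\lesssim N^2$.

3\. From now on $1<p<2$. Put $\varphi=|w|^{p-1}\operatorname{sgn}w$ and $D(x,x')=\delta w\,\delta\varphi\ge0$. The maximal function $M(x)=\sup_{r\ge1}r^{-2}\|\nabla F\|_{1,Q(x,r)}$ satisfies $\|M\|_p\lesssim1$.

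By (2.4) with exponent $1$ and telescoping, the mean of $|F-F(x)|^2$ on $Q(x,r)$ is $\lesssim r^2M(x)^2$. Summation over dyadic annuli gives, for every $r>0$,

$$\sum_{x':\,|x'-x|\le r}J|\delta F|^2\lesssim r^{2-p}M(x)^2,\qquad\sum_{x':\,|x'-x|>r}J|\delta F|\lesssim r^{1-p}M(x). \tag{3.4}$$

The following estimate loses no logarithm, and it is the reason for taking the index of the walk equal to $p$. The splitting by means of the maximal function is in the spirit of Nguyen [12].

**Lemma 3.1.** *We have $\ \sum_x|\varphi(x)\nu(x)|+\sum J\,(|\delta F|+|\delta w|)\,|\delta\varphi|\lesssim1$.*

**Proof.** Testing $\nu+\mathcal Aw=\mathcal AF$ against $\varphi$ gives

$$\sum_x|\varphi\nu|+\sum JD=\sum J\,\delta F\,\delta\varphi. \tag{3.5}$$

Label each pair so that $a:=|w(x)|\ge|w(x')|$. We may assume $a>0$. Then $|\delta\varphi|\le2a^{p-1}$ and $|\delta\varphi|^2\lesssim a^{p-2}D$. Thus $|\delta F\,\delta\varphi|$ is bounded both by $\frac12D+Ca^{p-2}|\delta F|^2$ and by $2a^{p-1}|\delta F|$.

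Use the first bound when $|x-x'|\le a/M(x)$ and the second otherwise. By (3.4),

$$\sum J|\delta F\,\delta\varphi|\le\tfrac12\sum JD+C\sum_xM(x)^p .$$

Together with (3.5) this proves the claim. $\square$

4\. We next use the shifted powers of Diening and Ettwein [4]:

$$\psi_x(t)=(|w(x)|+t)^{p-2}\,t,\qquad\Psi_x(t)=t\,\psi_x(t)\qquad(t\ge0).$$

They satisfy $|\delta\varphi|\asymp\psi_x(|\delta w|)$ and $D\asymp\Psi_x(|\delta w|)$. The function $\psi_x$ is increasing and $\Psi_x$ is convex. Also $\Psi_x(\lambda t)\le\max(\lambda^p,\lambda^2)\Psi_x(t)$. Considering $t'\le\varepsilon t$ and $t'>\varepsilon t$ separately gives

$$\varepsilon t'\psi_x(t)\le\varepsilon^2\Psi_x(t)+\Psi_x(t')\qquad(0<\varepsilon\le1). \tag{3.6}$$

Write $v_r=f_r-g_r$, where $f_r=r^pq_r*\mathcal AF$ and $g_r=r^pq_r*\mathcal Aw$.

**Lemma 3.2.** *We have*

$$\int_1^{C_0n}r^{-p}\|f_r\|_p^p\,\frac{dr}r\lesssim N^{2-p}, \tag{3.7}$$

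$$\int_1^\infty r^{-p}\sum_y\Psi_y(|g_r(y)|)\,\frac{dr}r\lesssim1, \tag{3.8}$$

$$r^{-p}\sum_y|\varphi(y)v_r(y)|\lesssim1\qquad(r\ge1). \tag{3.9}$$

**Proof.** For (3.7), write $f_r/r=S_r\nabla F$, where

$$S_r=r^{p-1}(-\Delta)^{p/2-1}e^{r^2\Delta}\nabla^*=c\,r^{p-1}\int_0^\infty t^{-p/2}e^{(t+r^2)\Delta}\nabla^*\,dt.$$

By (3.1), $S_r$ is bounded on $\ell^1$ uniformly in $r$. So the map $\theta\mapsto(S_r\theta)_{1\le r\le C_0n}$ has norm $\lesssim N$ from $\ell^1$ to $L^1(dr/r;\ell^1)$. By Plancherel's theorem it has norm $\lesssim1$ from $\ell^2$ to $L^2(dr/r;\ell^2)$. The Riesz–Thorin theorem gives (3.7).

For (3.8), note that $\mathcal Aq_r$ has sum zero. Hence

$$|g_r(y)|\lesssim\sum_zr^p(r+|z|)^{-2-p}\,|w(y+z)-w(y)|.$$

Put $\lambda(z)=(r/(r+|z|))^{1/2}$. The weights $r^p(r+|z|)^{-2-p}/\lambda(z)$ have bounded sum. Jensen's inequality and $\Psi_y(\lambda t)\le\lambda^p\Psi_y(t)$ give

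$$r^{-p}\Psi_y(|g_r(y)|)\lesssim\sum_z(r+|z|)^{-2-p}\lambda(z)^{p-1}D(y,y+z).$$

The coefficient of $D$ has integral $\lesssim J(z)$ against $dr/r$. Lemma 3.1 now gives (3.8).

For (3.9), fix $y$ and put $\chi=q_r(\cdot-y)$. Label each pair so that $|x-y|\le|x'-y|$. Then

$$r^{-p}\varphi(y)v_r(y)=\langle\chi\varphi,\nu\rangle-\sum J\,\delta V\,\chi(x')\,\delta\varphi-\sum J\,\delta V\,(\varphi(x)-\varphi(y))\,\delta\chi .$$

The absolute values of the first two terms have bounded sum over $y$, by Lemma 3.1 and because $q_r$ is a probability kernel.

In the third term $|\delta\chi|\lesssim\varepsilon\,b_r(x-y)$, where $\varepsilon=\min(1,|x-x'|/r)$. We have $\sum_{x'}J\varepsilon^2\lesssim r^{-p}$, and (3.4) gives $\sum_{x'}J\varepsilon|\delta F|\lesssim r^{1-p}M(x)$. Since $|\varphi(x)-\varphi(y)|^{p/(p-1)}\lesssim D(x,y)$, Young's inequality yields

$$|\varphi(x)-\varphi(y)|\sum_{x'}J\varepsilon|\delta F|\lesssim M(x)^p+r^{-p}D(x,y).$$

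Similarly, (3.6) yields

$$|\varphi(x)-\varphi(y)|\sum_{x'}J\varepsilon|\delta w|\lesssim\sum_{x'}JD(x,x')+r^{-p}D(x,y).$$

Multiply by $b_r(x-y)$ and sum over $x$ and $y$. Since $b_r$ has bounded sum and $r^{-p}b_r\lesssim J$ away from the origin, Lemma 3.1 gives (3.9). $\square$

5\. *Completion of the proof for $1<p<2$.* At every point $y$,

$$|v_r|^p\lesssim|f_r|^p+N^{1-p}|\varphi v_r|+N^{2-p}\Psi_y(|g_r|).$$

Indeed, the first term suffices if $|v_r|\le2|f_r|$, and the second suffices if $|v_r|\le|w|/N$. Otherwise $|g_r|\ge|v_r|/2\ge|w|/2N$, and the third suffices. Lemma 3.2 therefore gives

$$\int_1^{C_0n}\|v_r/r\|_p^p\,\frac{dr}r\lesssim N^{2-p}. \tag{3.10}$$

The map $(u_r)\mapsto\int_0^\infty r\nabla e^{r^2\Delta}u_r\,dr/r$ is bounded from $L^q(dr/r;\ell^q)$ to $\ell^q$ for $q=1$ and $q=2$, and hence for $q=p$. So (3.2) gives

$$\|\nabla V\|_p^p\lesssim\int_0^\infty\|v_r/r\|_p^p\,\frac{dr}r .$$

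For large $C_0$ the range $r>C_0n$ is absorbed in the left-hand side by (3.3). As $\Delta$ is a bounded operator, $\|v_r/r\|_p\asymp r^{p-1}\|\nu\|_p$ for $r\le2$. The range $r<1$ is thus controlled by the range $1\le r\le2$. Now (3.10) gives $\|\nabla V\|_p\lesssim N^{2/p-1}$. $\square$

## 4. Cantor sets

In this section we prove (2.2). Fix $1\le p<2$ and a chain $X$, and put $K=\kappa_p(X)^p$. Cantor sets of critical dimension are a classical means of separating capacities (see [1, Chapter 5]). Here the set has to be fitted to an unknown chain, one level at a time.

1\. Regard $E$ as a subset of the torus $\mathbb T=(\mathbb Z/(n+1)\mathbb Z)^2$. For $A\subseteq\mathbb T$ let $h^A(x)$ be the probability that $X$ visits $A\cap E$ from $x$, with $h^A=0$ off $E$. This is the value for $G=1_{A\cap E}$ and $H=1_E$.

Let $Z$ be uniform on $\mathbb T$. Let $\mathcal R$ be the set of points of $E$ visited by $X$ from $Z$, translated by $-Z$. (It is empty if $Z\notin E$.) Put

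$$u^A(x)=\mathsf P(x+\mathcal R\text{ meets }A)=|\mathbb T|^{-1}\sum_{z}h^{A+z}(x+z).$$

Then $u^A\ge1-2/n$ on $A$. We also have

$$\|\nabla u^A\|_p^p+\|u^A\|_{2p/s}^p\lesssim K|A|, \tag{4.1}$$

$$\|\nabla u^A\|_p^p\lesssim Kr^s\quad\text{if }A\subseteq Q(0,r)\text{ and }1\le r\le\sqrt n. \tag{4.2}$$

By convexity it is enough to prove these bounds for $h^{A+z}$ on average over $z$. For (4.1) take $F=G$ and use (2.4). For (4.2) take $F$ to be $1_E$ times a cutoff that equals $1$ on $Q(z,r)$, vanishes off $Q(z,2r)$, and has slope $O(1/r)$. Then $\|\nabla F\|_p^p\lesssim r^s$, except for a fraction $O(r/n)$ of the points $z$, for which it is $O(r)$.

2\. Choose large constants $C_1,C_2,C_3$ in this order, and define

$$I=\lceil C_3\log2K\rceil,\qquad\eta=\frac1{6I+2},\qquad t=\big\lceil(C_1K\eta^{1-2p})^{1/2s}\big\rceil,$$

$$L=2t^2/\eta,\qquad k=\lceil C_2t/\eta\rceil,\qquad m=2k^2,\qquad r_j=(m^je^{j/L})^{1/s}.$$

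These choices give

$$KL^{p-1}/t^2\le2\eta^p/C_1,\qquad L^s\lesssim KI^{p+1}. \tag{4.3}$$

We will derive a contradiction from the assumption

$$r_{(I+1)L}\le\sqrt n. \tag{4.4}$$

Under (4.4) we have $\eta\ge2/n$, and all the squares below embed in $\mathbb T$.

Let $\mu_j$ be the largest multiple of $t$ not exceeding $r_j/2k$. Then $\mu_j\ge r_j/4k\ge kr_{j-1}/2$. Call $z_j\in\mathbb Z^2$ *admissible* if $|z_j|_\infty\le\mu_j$ and its $\ell^\infty$ distance from $\mu_j\mathbb Z^2$ exceeds $8r_{j-1}$. Given admissible shifts, put

$$\Lambda_j=\mu_j\{0,\dots,k-1\}^2,\qquad D_j=\Lambda_j\cup(\Lambda_j+z_j),\qquad A_j=D_1+\dots+D_j .$$

The $m$ squares $Q(d,4r_{j-1})$ with $d\in D_j$ are disjoint and lie in $Q(0,r_j)$. In particular $|A_j|=m^j$.

Put $U_0=\{0\}$, and $U_i=Q(0,3r_i)\setminus Q(0,r_i)$ for $i\ge1$. For $i\le j$ let $\pi_{i,j}$ be the uniform distribution on $U_i+D_{i+1}+\dots+D_j$.

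**Lemma 4.1.** *For all admissible shifts and every function $u$,*

$$|\pi_{i,j}(u)-\pi_{j,j}(u)|\lesssim L^{1-1/p}\,(m^je^{i/L})^{-1/p}\,\|\nabla u\|_{p,Q(0,3r_j)} .$$

**Proof.** Let $\Omega_1=Q(0,3r_1)$. For $l\ge2$ let $\Omega_l$ be $Q(0,3r_l)$ with the squares $Q(d,r_{l-1})$, $d\in D_l$, removed. We first show that

$$|\pi_{l-1,l}(u)-\pi_{l,l}(u)|\lesssim r_l^{-s/p}\|\nabla u\|_{p,\Omega_l}. \tag{4.5}$$

For $l\ge2$, replace $u$ on each removed square by its mean on the surrounding annulus $d+U_{l-1}$. Interpolate across that annulus with a cutoff of slope $O(1/r_{l-1})$. By the Poincaré inequality on annuli, the resulting function satisfies $\|\nabla\tilde u\|_{p,Q(0,3r_l)}\lesssim\|\nabla u\|_{p,\Omega_l}$. For $l=1$ let $\tilde u=u$.

By (2.5), the means $u_{d+U_{l-1}}$ and $\tilde u_{d+[0,\mu_l)^2}$ differ by $\lesssim r_{l-1}^{-s/p}\|\nabla\tilde u\|_{p,Q(d,\mu_l)}$. The squares $Q(d,\mu_l)$ have bounded overlap, and $mr_{l-1}^s\asymp r_l^s$. So the average of these errors is bounded by the right-hand side of (4.5).

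For each of the two lattices in $D_l$, the cells $d+[0,\mu_l)^2$ tile a square of side $k\mu_l\asymp r_l$. Comparing that square with $U_l$ by (2.5) proves (4.5).

Now average (4.5) over the translations by $D_{l+1}+\dots+D_j$. This gives

$$|\pi_{l-1,j}(u)-\pi_{l,j}(u)|\lesssim(m^{j-l}r_l^s)^{-1/p}\,a_l=(m^je^{l/L})^{-1/p}\,a_l,$$

where $a_l$ is the norm of $\nabla u$ on the corresponding translates of $\Omega_l$. Each point belongs to such translates for at most two values of $l$. Summing over $i<l\le j$ and using Hölder's inequality completes the proof. $\square$

3\. Put $\varepsilon_{i,j}=1-\pi_{i,j}(u^{A_j})$. This is the probability of missing $A_j$ from a starting point with law $\pi_{i,j}$. It is non-increasing in $j$, because $A_j$ contains $A_{j-1}+d$ for each $d\in D_j$.

**Lemma 4.2.** *The shifts can be chosen so that $\varepsilon_{lL,(l+1)L}\le(3l+1)\eta$ for $0\le l\le I$.*

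**Proof.** For $l=0$ any admissible shifts will do, since $\varepsilon_{0,j}\le2/n$. Let $l\ge1$ and put $i=(l-1)L$, $i'=lL$ and $\varepsilon=(3l-2)\eta$. We choose $z_j$ successively for $i'<j\le i'+L$. By induction $\varepsilon_{i,j-1}\le\varepsilon$.

Since $L=2t^2/\eta$, it suffices to prove the following. If $\varepsilon_{i',j-1}>\varepsilon+3\eta$, then some admissible $z_j$ gives

$$\varepsilon_{i',j}\le\varepsilon_{i',j-1}-\eta/2t^2. \tag{4.6}$$

Write $A=A_{j-1}$, $\mu=\mu_j$ and $\Lambda=\Lambda_j$. Consider the finer lattice $\Lambda'=(\mu/t)\{0,\dots,kt-1\}^2$ and the function $u=u^{A+\Lambda'}$. Note that $\mu/t\ge3r_{j-1}$.

For $d\in\Lambda'$ we have $\pi_{i,j-1}(u(d+\cdot))\ge1-\varepsilon$. Let $x\in Q(0,3r_{j-1})$. Since $j-1-i\le2L$, Lemma 4.1 and (2.5) show that the mean of $u$ on $x+d+[0,\mu/t)^2$ is at least

$$1-\varepsilon-CL^{1-1/p}\,r_{j-1}^{-s/p}\,\|\nabla u\|_{p,Q(d,2\mu/t)} .$$

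By (4.2) and bounded overlap, the average of the last term over $d$ is

$$\lesssim\Big(\frac{L^{p-1}Kr_j^s}{k^2t^2r_{j-1}^s}\Big)^{1/p}\lesssim\Big(\frac{KL^{p-1}}{t^2}\Big)^{1/p}.$$

By (4.3) this average is at most $\eta$ when $C_1$ is large. Hence the mean of $u$ on $x+[0,k\mu)^2$ is at least $1-\varepsilon-\eta$.

Now take $x$ with law $\pi_{i',j-1}$ and $y$ uniform on $[0,k\mu)^2$, with $x,y,\mathcal R$ independent. The event $\mathcal M$ that $x+\mathcal R$ misses $A$ has probability $\varepsilon_{i',j-1}>\varepsilon+3\eta$. Therefore

$$\mathsf P(\mathcal M,\ x+y+\mathcal R\text{ meets }A+\Lambda')\ge2\eta .$$

The set $\Lambda'$ is a union of $t^2$ translates $\Lambda+\sigma$ with $\sigma\in[0,\mu)^2$. For one of them the corresponding probability is at least $2\eta/t^2$.

Write $y=\lambda+y'$ with $\lambda\in\Lambda$ and $y'\in[0,\mu)^2$. The shift $\sigma-y'$ is inadmissible with probability $\lesssim(r_{j-1}/\mu)^2\lesssim k^{-2}$. This probability is at most $\eta/t^2$ when $C_2$ is large. Conditioning on $y'$, we find an admissible $z_j$ with

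$$\mathsf P(\mathcal M,\ x+\lambda+\mathcal R\text{ meets }A+\Lambda+z_j)\ge\eta/t^2 .$$

On this event $x+\lambda+\mathcal R$ misses $A+\lambda$ but meets $A_j$. The starting points $x+\lambda$ carry half the mass of $\pi_{i',j}$. On the other half the probability of missing $A_j$ is at most $\varepsilon_{i',j-1}$. This proves (4.6). $\square$

4\. *Proof of (2.2).* Take $i=IL$ and $j=(I+1)L$. Lemma 4.2 gives $\pi_{i,j}(u^{A_j})\ge1/2$. By (4.1) and Hölder's inequality,

$$\pi_{j,j}(u^{A_j})\lesssim r_j^{-s/p}(Km^j)^{1/p}\le(Ke^{-I})^{1/p}.$$

Lemma 4.1 and (4.1) then give $1\lesssim KL^{p-1}e^{-I}$. By (4.3) this means $e^I\lesssim(KI^{p+1})^{1/s}$, which is false when $C_3$ is large.

Thus (4.4) fails, and so $\log n\lesssim IL\log m$. Since $I\lesssim\log2K$ and $\log m\lesssim\log2K$, we obtain from (4.3)

$$(\log n)^{2-p}\lesssim K(\log2K)^{5-p}.$$

Either $K\ge\log n$ or $\log2K\lesssim\log\log n$. In both cases (2.2) follows, because $(5-p)/p\le4$. $\square$

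**Remark 4.3.** The upper obstacle was never active in this proof. Hence (2.2) already holds for one-player optimal stopping problems whose gain is an indicator function.

## 5. Commute times

In this section we prove (2.3). On the line, simple random walk started next to $x$ travels a distance $n$ before hitting $x$ with probability of order $1/n$. We show that no chain in the plane can make all such probabilities polynomially small.

1\. Make $X$ irreducible by restarting it from $\partial$ at a uniform point of $E$. Let $P$ now denote the extended matrix and $\pi$ its stationary law. Put $\mathcal L=P-\mathrm{Id}$, and let $\|\cdot\|$ be the norm of $L^1(\pi)$. In paragraphs 1–3 functions may take any value at $\partial$.

Put $T(x,y)=\mathsf E_x\tau_y$. The *commute time* $R(x,y)=T(x,y)+T(y,x)$ is a metric. The function $f_{ab}=T(\cdot,a)-T(\cdot,b)$ satisfies

$$\mathcal Lf_{ab}=\frac{1_a}{\pi(a)}-\frac{1_b}{\pi(b)},\qquad f_{ab}(b)-f_{ab}(a)=R(a,b).$$

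It is $1$-Lipschitz for $R$, by the triangle inequality for $T$. Any function $u$ is a constant plus a non-negative combination of the $f_{ab}$ with total weight $\frac12\|\mathcal Lu\|$, since $\mathcal Lu$ has mean zero. Hence

$$|u(x)-u(y)|\le\tfrac12R(x,y)\,\|\mathcal Lu\|. \tag{5.1}$$

Let $\mathcal F=\{f:\|\mathcal Lf\|\le2\}$.

**Lemma 5.1.** *Let $\Phi=(f,g)$ with $f,g\in\mathcal F$, and let $0<\lambda\le\varepsilon$. Consider the triangles spanned by the $\Phi$-images of triples of states of $R$-diameter at most $\lambda$. Their union covers area $\lesssim\lambda\varepsilon$ in any square $S$ of side $\varepsilon$.*

**Proof.** Enclose each non-degenerate triangle meeting $S$ in a disc having its longest side as a radius. By Vitali's covering lemma the covered area is $\lesssim\sum s_i^2$ for some disjoint subfamily of these discs. They have centres $\Phi(x_i)$ and radii $s_i=|\Phi(x_i)-\Phi(x_i')|\le2\lambda$, where $R(x_i,x_i')\le\lambda$. They lie in the concentric square $S'$ of side $9\varepsilon$.

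Let $\chi_i$ be a smooth bump supported in the interior of the $i$-th disc. We take it to have value $s_i^2$ at the centre, gradient $O(s_i)$ and Hessian $O(1)$. By (5.1),

$$s_i^2\le\lambda\|\mathcal L(\chi_i\circ\Phi)\| .$$

For smooth $\chi$, Taylor's formula gives $\mathcal L(\chi\circ\Phi)=\nabla\chi(\Phi)\cdot\mathcal L\Phi+\Gamma_\chi$, where

$$\Gamma_\chi(x)=\sum_yP(x,y)\int_0^1(1-\theta)\,\chi''(\Phi(x)+\theta h)[h,h]\,d\theta,\qquad h=\Phi(y)-\Phi(x).$$

Choose a smooth convex $\Theta$ with $|\nabla\Theta|\lesssim\varepsilon$ everywhere and with Hessian at least the identity on $S'$. The discs are disjoint, so $\sum_i|\Gamma_{\chi_i}|\lesssim\Gamma_\Theta$ and $\sum_i|\nabla\chi_i|\lesssim\lambda$. By stationarity,

$$\|\Gamma_\Theta\|=-\pi\big(\nabla\Theta(\Phi)\cdot\mathcal L\Phi\big)\lesssim\varepsilon .$$

Hence $\sum_i\|\mathcal L(\chi_i\circ\Phi)\|\lesssim\varepsilon$, and so $\sum s_i^2\lesssim\lambda\varepsilon$. $\square$

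2\. Let $\Sigma$ be a finite simplicial complex that is a union of triangles. Suppose that its vertices are states and that $R\le\lambda$ on its edges. Extend the functions in $\mathcal F$ affinely over the triangles.

Call a path in $\Sigma$ from a vertex $a$ to a vertex $b$ *$t$-short* if the following holds for all $f,g\in\mathcal F$. The path is homotopic in $\Sigma$, with fixed ends, to a path on which $f\le f(a)+t$ followed by a path on which $g\le g(b)+t$.

Edges are $\lambda$-short. Taking $f=-g=f_{ab}$ shows that the ends of a $t$-short path satisfy $R(a,b)\le2t$.

**Lemma 5.2.** *Let $4\le k\le12$. Let $\gamma_i$ be $t$-short paths from $a_i$ to $a_{i+1}$, with indices modulo $k$, such that $\gamma_1\cdots\gamma_k$ is null-homotopic in $\Sigma$. Then $\gamma_i\cdots\gamma_{j-1}$ is $(t+C\lambda)$-short for some $i<j$ that are not cyclically consecutive.*

**Proof.** Lift the loop and the functions to the universal cover. Put $\varepsilon=C\lambda$ and suppose that the claim fails. For each non-consecutive pair $i,j$, choose functions $f_{ij}$ at $a_i$ and $f_{ji}$ at $a_j$ that witness the failure.

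Choose independent levels $c_{ij}$ uniformly in $f_{ij}(a_i)+t+(0,\varepsilon)$. By Lemma 5.1, any two of the level sets $\{f_{ij}=c_{ij}\}$ meet with probability $\lesssim\lambda/\varepsilon$. For large $C$ we can therefore fix the levels so that these sets are pairwise disjoint and contain no vertex.

The components of the level sets are two-sided tracks in the sense of Dunwoody [5]. Form the graph whose vertices are the complementary regions and whose edges are the tracks. It is a tree. Indeed, collapsing the regions and the fibres of a thin product neighbourhood of each track maps the cover onto this graph, and the map is surjective on fundamental groups.

Let $U_{ij}$ be the component of $\{f_{ij}<c_{ij}\}$ containing the lift of $a_i$. The regions in $U_{ij}$ form a subtree. Two such sets meet exactly when their subtrees do. For fixed $i$, all the $U_{ij}$ contain the lift of $a_i$. Each of them meets each $U_{i+1,l}$, because $\gamma_i$ is $t$-short.

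By the Helly property of subtrees, the subtrees $Y_i=\bigcap_jU_{ij}$ satisfy $Y_i\cap Y_{i+1}\ne\emptyset$. By the choice of witnesses, $Y_i\cap Y_j=\emptyset$ for non-consecutive $i,j$. But an edge of the tree separating $Y_1$ from $Y_3$ must belong to $Y_2$ and to one of $Y_4,\dots,Y_k$. This is a contradiction. $\square$

3\. We use these chords to run Kirkpatrick's coarsening procedure [10]. By a *triangulation* we mean a simplicial triangulation of a disc whose vertices are distinct states.

**Lemma 5.3.** *Let $W$ be a connected set of at most $r$ interior vertices of a triangulation, where $r\ge2$. Let $W'$ be the set of its neighbours outside $W$, and put $b=|W'|$. Suppose that $R\le\lambda$ on the sides of all triangles meeting $W$. Then there is a triangulation with the same boundary and no new vertices such that:*

(i) *fewer than $100b$ vertices of $W$ remain;*

(ii) *each new edge has its ends in $W\cup W'$ and satisfies $R\lesssim\lambda\log r$;*

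(iii) *each remaining vertex outside $W\cup W'$ keeps all its triangles.*

**Proof.** Let $\Sigma$ be the union of the triangles meeting $W$. This complex stays fixed while the triangulation changes. Certain triangles of the current triangulation will be *marked*. Each side of a marked triangle carries a $t$-short path in $\Sigma$ between its ends, and the three paths form a null-homotopic loop. Initially the triangles of $\Sigma$ are marked, they carry their own sides, and $t=\lambda$.

Call a side of a marked triangle a *seam* unless the triangle across it is marked and carries a homotopic path. The initial seams have both ends in $W'$, so there are at most $3b$ of them. Their number will never increase.

Suppose that $a\ge100b$ vertices of $W$ remain. By planarity their degrees sum to at most $6(a+b)$. At most $6b$ of them lie on seams. So at least $0.47a$ of them have degree at most $12$ and lie on no seam. Among these choose an independent set of size at least $a/30$.

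The paths around the link of a chosen vertex form a null-homotopic loop, because the paths on its spokes cancel. Delete the vertex, and fill its link with marked triangles by at most nine applications of Lemma 5.2. Doing this for all chosen vertices increases $t$ by $O(\lambda)$ and creates no seam.

The new chords may create parallel edges. While two such edges exist, delete the inside of the closed curve that they form and identify them. If the deleted region or its boundary contained a seam, then at least one seam disappears and at most one appears. If it contained none, then the triangles inside it and along it are either all unmarked or all marked. In the latter case the inner triangles give a homotopy between the two outer paths. In either case the identified edge is not a seam.

This completes one round. Each round reduces $a$ by a factor of at most $29/30$ and respects (iii). After $O(\log r)$ rounds we have (i), and $t\lesssim\lambda\log r$ gives (ii). $\square$

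4\. Let $B=\{\lceil n/4\rceil,\dots,\lfloor3n/4\rfloor\}^2$ be the central square.

**Theorem 5.4.** *For every chain, restarted as above, there are $x,x',y\in B$ with $|x-x'|=1$ and $|x-y|\ge n/25$ such that*

$$\mathsf P_{x'}(\tau_y<\tau_x)\ge\exp\big(-C\sqrt{\log n\,\log\log n}\,\big).$$

**Proof.** Commute times may have very different sizes in different parts of $B$, so we first normalise them. Put

$$\rho(x)=\min\{\max(R(x,y),R(x,z)):y,z\in B,\ |y-z|\ge n/10\}.$$

This function is positive and $1$-Lipschitz for $R$. It follows that

$$d(x,y)=\log\Big(1+\frac{R(x,y)}{\min(\rho(x),\rho(y))}\Big)$$

is a metric on $B$ (a version of the distance-ratio metric of [7]). If $d(x,y)\le1/2$, then $R(x,y)<\rho(x)$, and hence $|x-y|<n/10$. On a set of $d$-diameter at most $1/2$ containing $x_0$ we have $d\asymp R/\rho(x_0)$.

Put $\omega=\sqrt{\log n\log\log n}$, $r=\lceil e^\omega\rceil$ and $\delta=e^{-C_4\omega}$, with $C_4$ large. We claim that $d>\delta$ on some lattice edge of $B$. Suppose not. Triangulate $B$ by diagonals, so that $d\le\delta_0=2\delta$ on all edges. Call the interior vertices *active* and the boundary vertices *inactive*.

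Consider a phase that starts with $a$ active vertices and with $d\le\delta_i$ on all edges. By the separator theorem of Lipton and Tarjan [11], a planar graph on $a$ vertices has a set $S$ of $O(a/\sqrt r)$ vertices whose removal leaves components with at most $r$ vertices. Apply this to the graph on the active vertices.

Declare inactive each component adjacent to an inactive vertex. Every other component $W$ has $b(W)\ge3$ neighbours, all in $S$. Contracting these components gives a bipartite planar graph, so Euler's formula yields $\sum b(W)\le6|S|$.

Apply Lemma 5.3 to these components in turn. By (iii), each one is either intact or entirely deleted when its turn comes. At the end of the phase there are $O(a/\sqrt r)$ active vertices. Provided that $(r+1)\delta_i\le1/2$, all edges then satisfy $d\le\delta_{i+1}:=C\delta_i\log r$.

After $I=O(\log n/\log r)$ phases no active vertex remains. Since $(C\log r)^I=e^{O(\omega)}$, a large $C_4$ ensures that

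$$(r+1)\sum_{i\le I}\delta_i\le1/2 .$$

So the proviso holds in every phase. Moreover, each remaining vertex is within $d$-distance $r\sum\delta_i\le1/2$ of the boundary of $B$.

In Euclidean terms, every vertex of the final triangulation is within $n/10$ of the boundary, and every edge is shorter than $n/10$. The piecewise affine map sending the vertices to their positions in the plane therefore misses the centre of $B$. This is impossible, since the map is the identity on the boundary. The claim is proved.

We thus have lattice neighbours $x,x'$ with $R(x,x')>\delta\rho(x)$. By the definition of $\rho$, there is $y\in B$ with $|x-y|\ge n/20$ and $R(x,y)\le\rho(x)$. Optional stopping for $f_{xy}$ gives

$$\mathsf P_{x'}(\tau_y<\tau_x)\,R(x,y)=T(x',x)+T(x,y)-T(x',y).$$

Add the same identity with $x$ and $x'$ exchanged. The right-hand sides sum to $R(x,x')$. So one of the two probabilities is at least

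$$\frac{R(x,x')}{2R(x,y)+R(x,x')}\ge\frac\delta3 .$$

Exchanging $x$ and $x'$ if necessary completes the proof. $\square$

5\. *Proof of (2.3).* Take $x,x',y$ from Theorem 5.4, and play the game for the original chain with $G=1_{\{x\}}$ and $H=1_{E\setminus\{y\}}$. Killing can only decrease the probability of reaching $x$ before $y$. Hence

$$\|\nabla V\|_p\ge V(x)-V(x')\ge e^{-C\omega}.$$

The cone $F=(1-25|\cdot-x|/n)^+$ lies between $G$ and $H$, and $\|\nabla F\|_p\lesssim n^{2/p-1}$. This proves (2.3) and completes the proof of Theorem 2.1. $\square$

## 6. Least area

Triangulate $[0,n+1]^2$ by the lattice edges and one diagonal of each unit square. Let $\operatorname{Area}(F)$ be the Euclidean area of the graph of the piecewise affine extension of $F$. Define

$$\alpha(X)=\sup_{G\le F\le H}\frac{\operatorname{Area}(V)}{\operatorname{Area}(F)} .$$

The corresponding ratio for Brownian motion on an interval equals $1$ by [13, Theorem 5.1].

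**Theorem 6.1.** *Every chain on $E$ satisfies $\alpha(X)\gtrsim\log n/(\log\log n)^4$. The Cauchy walk satisfies $\alpha\lesssim\log^2n$. Simple random walk satisfies $\alpha\gtrsim n/\log n$.*

**Proof.** We have $\operatorname{Area}(F)\asymp n^2+\|\nabla F\|_1$, so $\alpha(X)\lesssim\kappa_1(X)$. Multiplying $G$, $F$ and $H$ by a positive constant multiplies $V$ by the same constant. Letting it tend to infinity gives $\alpha(X)\gtrsim\kappa_1(X)$. The first two claims now follow from Theorem 2.1.

For the third, let $G=F$ be the indicator of a central point, and let $H=1_E$. The classical estimate for the planar Green function gives $V\gtrsim1/\log n$ on a fixed proportion of $E$. By (2.4), $\|\nabla V\|_1\gtrsim n/\log n$, whereas $\|\nabla F\|_1=4$. $\square$

**Remark 6.2.** The same example gives $\kappa_p\gtrsim n^{2/p-1}/\log n$ for simple random walk whenever $1\le p<2$. For the Cauchy walk, one logarithm in the upper bound is unavoidable by Theorem 6.1, up to powers of $\log\log n$. The other comes from the estimate of $\|\mathcal AF\|_1$, for which Lemma 3.1 is a substitute only when $p>1$. We do not know whether some chain avoids it.
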